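# Latent labels in multivariate extreme value analysis: existence, separation and the limits of inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** The groups of variables that can be extreme together correspond to the faces of the simplex charged by the angular measure. Chautru (2015) characterized these faces through a univariate functional. She assumed a latent label, whose existence she conjectured, and a polynomial tail bound on the variables outside the label. In fixed dimension and under multivariate regular variation, we prove the conjecture, and we give a necessary and sufficient condition on the distribution for her characterization to hold with some label. We then determine which functionals of the angular measure can be consistently estimated from independent observations with a density. Suppose that the variables outside the label have a finite moment of order $p$ on the Pareto scale. For $p\ge1$, the weights of the faces and the maximal faces are estimable, but the full list of charged faces is not. For $p<1$, only weakly continuous functionals are estimable. An integral test extends this dichotomy to general moment functions.

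**MSC 2010 subject classifications:** 62G32, 60G70, 62H30, 62G20.

**Keywords and phrases:** Angular measure, consistency, dimension reduction, latent variable, mixture model, multivariate extremes.

## 1. Introduction

When many variables are observed, a model for their joint extremes is usually built in two stages. One first looks for the groups of variables that can be large while the others stay small, and then models each group. The groups are the open faces of the simplex that carry angular mass. The first stage is delicate because observations with a density never fall on a proper face. Chautru (2015) approached it by attaching to each observation a latent label that names its face. Her main result, Proposition 3.2, says that a univariate functional diverges for the variables in the label and vanishes asymptotically for the others. It rests on two hypotheses: that a label exists, which she conjectured to follow from regular variation, and that the variables outside the label have polynomially lighter tails. The consistency of the resulting procedure was left open.

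Later work has mostly followed other routes. Goix et al. (2017) estimate the mass of each face by thickening it. Their error bound requires bounded angular densities and contains a bias term. Chiapino et al. (2019) test whether a given group can be simultaneously large. Simpson et al. (2020) assume hidden regular variation on a family of cones, with a gap between the indices of charged and uncharged faces. Meyer and Wintenberger (2021, 2024) use a Euclidean projection whose limit has the same maximal faces as the angular measure, but in general other weights. Butsch and Fasen-Hartmann (2026) prove the consistency of information criteria in that setting, under assumptions on the empirical counts. On the probabilistic side, Mourahib et al. (2024) show that every max-stable distribution has a mixture representation over its faces; this concerns the limit rather than the distributions attracted to it. Maulik and Resnick (2004) and Weller and Cooley (2014) give mixture and sum representations under hidden regular variation. We know of no earlier proof of the conjecture, and of no necessary and sufficient condition either for Chautru's characterization or for consistent estimation in her model.

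We supply all three. A label always exists (Theorem 3.1). The conclusion of Chautru's Proposition 3.2 holds for some label if and only if two integrability conditions are met, and these involve only the distribution of the observations (Theorem 3.2). Finally, we describe all the consistently estimable functionals of the angular measure (Theorem 4.2), when the variables outside the label have a finite $\varphi$-moment. The answer depends on $\varphi$ only through the convergence of $\int^\infty\varphi(t)t^{-2}dt$. In particular, a first moment allows exactly the same functionals to be estimated as Chautru's polynomial bound, and no lower power moment does. The full list of charged faces is not among them unless further restrictions are imposed. The dimension is fixed throughout, and consistency is pointwise in the distribution.

Section 2 fixes notation. Section 3 treats the latent variable model and Section 4 its statistical consequences. Section 5 gives examples, and Section 6 discusses the scope of the results. Proofs are in the appendix.

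## 2. Angular measures and their faces

Let $\mathbf X$ be a random vector in $[0,\infty)^d$, $d\ge2$, with a Lebesgue density and marginal distribution functions $F_j$. The variables $Z_j=1/(1-F_j(X_j))$ are standard Pareto. Put
$$\rho=\max_jZ_j,\qquad \boldsymbol\omega=\mathbf Z/\rho,\qquad \Omega=\{\mathbf x\ge\mathbf 0:\max_jx_j=1\}.$$
We write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given $\rho\ge t$, and $\Rightarrow$ for weak convergence. For $t\ge 1$,
$$1/t\le\mathbb P(\rho\ge t)\le d/t.\tag{1}$$

Our standing assumption is regular variation: $t\,\mathbb P(\mathbf Z/t\in\cdot)$ converges vaguely on $[0,\infty]^d\setminus\{\mathbf 0\}$ to a measure $\mu$. Equivalently (Resnick, 2007, Theorem 6.1),
$$t\,\mathbb P(\rho\ge t)\to\sigma\in[1,d]\quad\text{and}\quad(\rho/t,\boldsymbol\omega)\Rightarrow(Y,\boldsymbol\Theta)\text{ under }\mathbb P_t,\tag{2}$$
where $Y$ is standard Pareto and independent of $\boldsymbol\Theta$. The law $Q$ of $\boldsymbol\Theta$ is the angular probability measure, and $S=\sigma Q$ is the angular measure. Since $\mathbb E\Theta_j=1/\sigma$ for all $j$, the measure $Q$ belongs to the set $\mathcal Q$ of probability measures on $\Omega$ whose coordinate means are equal.

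Let $\mathcal P_d$ be the power set of $\{1,\dots,d\}$, and let $\operatorname{supp}\mathbf x=\{j:x_j>0\}$. For $h\in\mathcal P_d$ define
$$\Omega_h=\{\mathbf x\in\Omega:\operatorname{supp}\mathbf x=h\},\qquad\pi_h=Q(\Omega_h),\qquad\Pi_h=\sum_{g\subset h}\pi_g .$$
The charged faces form the family $\mathcal H=\{h:\pi_h>0\}$, whose maximal elements under inclusion form $\mathcal H_{\max}$. For $h\in\mathcal H$, put $Q_h=Q(\cdot\mid\Omega_h)$. We shall also use
$$A_s=\{j:Z_j>s\},\qquad M_h=\max_{j\notin h}Z_j,$$
with $M_{\{1,\dots,d\}}=0$.

## 3. Latent labels of the mixture model

The following definition restates Assumption 3.1 of Chautru (2015), with a random set in place of a vector of indicators.

**Definition 3.1.** A *label* is a random set $\Lambda$, defined jointly with $\mathbf Z$ and taking values in $\mathcal H\cup\{\varnothing\}$, such that $\mathbb P_t(\Lambda=\varnothing)\to0$ and, for each $h\in\mathcal H$,
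$$\mathbb P(\Lambda=h)>0\quad\text{and}\quad\mathbb P(\boldsymbol\omega\in\cdot\mid\rho\ge t,\Lambda=h)\Rightarrow Q_h .$$

Chautru's requirement on the empty class can be read more strictly. This makes no difference, because the labels that we construct are never empty.

**Lemma 3.1.** *For any random set $\Lambda$, the following are equivalent:*

*(a) $(\boldsymbol\omega,\Lambda)\Rightarrow(\boldsymbol\Theta,\operatorname{supp}\boldsymbol\Theta)$ under $\mathbb P_t$;*

*(b) $\lim_{\varepsilon\downarrow0}\limsup_{t\to\infty}\mathbb P_t(\Lambda\ne A_{\varepsilon t})=0$.*

*A random set with values in $\mathcal H\cup\{\varnothing\}$ is a label if and only if it has these properties.*

By (b), any two labels defined on the same space agree with $\mathbb P_t$-probability tending to one. By (b) and (1), every label satisfies
$$t\,\mathbb P(M_\Lambda>t)\to0.\tag{3}$$
Property (a) and (2) give $(\mathbf Z/t,\Lambda)\Rightarrow(Y\boldsymbol\Theta,\operatorname{supp}\boldsymbol\Theta)$ under $\mathbb P_t$. By continuous mapping, a label therefore remains a label when the radius and the angle are defined with other norms. So the next theorem proves the conjecture as it was stated.

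**Theorem 3.1.** *Assume (2), and fix $h_0\in\mathcal H$. There is a nonincreasing function $\varepsilon(r)\to0$, depending on the law of $\mathbf Z$, with the following property. Put $B=\{j:\omega_j>\varepsilon(\rho)\}$. Then the set $\Lambda$ equal to $B$ when $B\in\mathcal H$, and to $h_0$ otherwise, is a label.*

We turn to the characterization of the faces. Call a continuous nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ a *gauge*. Call it *divergent* if
$$\int_1^\infty\varphi(t)\,t^{-2}\,dt=\infty,\tag{4}$$
that is, if $\mathbb E\varphi(Z_j)=\infty$. Given a label, set
$$\kappa^\varphi_{j,h}(t)=\mathbb P(\rho\ge t)\;\mathbb E\big[(\varphi(Z_j)-\varphi(t))_+\,\big|\,\rho\ge t,\Lambda=h\big],$$
with the value $0$ if the conditioning event is null. For the identity gauge $\mathrm{id}$, this is Chautru's functional
$$\int_1^\infty t\,\mathbb P(\rho\ge t)\,\mathbb P(Z_j>xt\mid\rho\ge t,\Lambda=h)\,dx .$$
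We say that $\Lambda$ is *$\varphi$-separating* if, for all $j$ and all $h\in\mathcal H$,
$$\lim_{t\to\infty}\kappa^\varphi_{j,h}(t)=\begin{cases}\infty,&j\in h,\\0,&j\notin h,\end{cases}\qquad\text{and}\qquad\kappa^\varphi_{j,\varnothing}(t)<\infty\text{ for large }t .$$

Chautru's Proposition 3.2 states that a label is $\mathrm{id}$-separating if, for some $\gamma\in(0,1)$, $c\ge0$ and $t^\star>1$,
$$\mathbb P(Z_j>xt,\Lambda=h)\le c\,x^{-1/\gamma}\,\mathbb P(Z_j>t,\Lambda=h)\qquad(j\notin h,\ x>1,\ t>t^\star).\tag{5}$$
We have cleared the denominator in her inequality so as to include bounded variables, as her proof does. Condition (5) implies $\mathbb EM_\Lambda^p<\infty$ for some $p>1$.

To state the exact condition, let $q_h(t,u)=\inf\{s\ge0:\mathbb P_t(M_h\le s)\ge u\}$. This quantile does not involve any label.

**Theorem 3.2.** *Assume (2), and let $\varphi$ be a divergent gauge.*

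*(i) A label $\Lambda$ is $\varphi$-separating if and only if $\mathbb E\varphi(M_\Lambda)<\infty$.*

*(ii) A $\varphi$-separating label exists if and only if both of the following hold.*

- *(C1) For every set $I$ contained in no element of $\mathcal H$,*
$$\mathbb E\,\varphi\big(\min_{j\in I}Z_j\big)<\infty .$$
- *(C2) For every $h\in\mathcal H\setminus\mathcal H_{\max}$ and every $u\in(0,\Pi_h)$,*
$$\int_1^\infty\varphi\big(q_h(t,u)\big)\,t^{-2}\,dt<\infty .$$

*The label can then be taken to be a function of $\mathbf Z$ with values in $\mathcal H$.*

**Remark 3.1.** If no charged face contains another, (C2) is void. Chautru's conclusion then holds for some label exactly when every asymptotically independent group has an integrable minimum. This is the case, for instance, when all these groups have a coefficient of tail dependence below one, in the sense of Ledford and Tawn (1996).

Section 5 shows that (C1) and (C2) can each fail for $\varphi=\mathrm{id}$. If the gauge may depend on the distribution, however, no condition is needed.

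**Proposition 3.3.** *Under (2), every label is $\varphi$-separating for some concave divergent gauge $\varphi$.*

## 4. Statistical inference

Let $\mathbf X_1,\mathbf X_2,\dots$ be independent copies of $\mathbf X$. Denote by $\mathcal M(\varphi)$ the class of laws with a density that satisfy (2) and have a label with $\mathbb E\varphi(M_\Lambda)<\infty$. For divergent $\varphi$, this class is described by (C1) and (C2). For any other gauge, Theorem 3.1 shows that it is the class $\mathcal M_{\rm all}$ of all laws with a density that satisfy (2). Let $\mathcal M_{\rm C}\subset\mathcal M(\mathrm{id})$ be Chautru's class, in which some label satisfies (5).

### 4.1. Estimation of the mixture

Put $\widehat Z_{i,j}=n/\#\{l\le n:X_{l,j}\ge X_{i,j}\}$. Let $\widehat{\mathbb P}$ denote probability when $\mathbf Z$ is drawn uniformly from $\widehat{\mathbf Z}_1,\dots,\widehat{\mathbf Z}_n$. Fix a divergent gauge $\varphi$ and set
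$$\tau_n=n^{1/8},\qquad W_n=\int_1^{\tau_n}\frac{d\varphi(s)}s,\qquad L_n=\min(W_n^{1/2},\tau_n),\qquad\langle f(s)\rangle_n=\frac1{W_n}\int_1^{\tau_n}f(s)\,\frac{d\varphi(s)}s .$$
Condition (4) is equivalent to $W_n\to\infty$. We take $n$ large enough that $L_n>1$. For nonempty $h$ and $I$, define
$$\widehat S_h(\cdot)=\big\langle L_ns\,\widehat{\mathbb P}(\rho>L_ns,\ \boldsymbol\omega\in\cdot,\ A_s=h)\big\rangle_n,\qquad\widehat\chi_I=\big\langle s\,\widehat{\mathbb P}(I\subset A_s)\big\rangle_n .$$
Let $\widehat{\mathcal H}_{\max}$ consist of the maximal sets $I$ with $\widehat\chi_I>1/L_n$.

The mass of $\widehat S_h$ is essentially the estimator of Goix et al. (2017), averaged over thresholds. Such averaging was used by Resnick and Stărică (1997) to reduce the variance of the Hill estimator. Here it serves to remove a bias, which no single threshold chosen in advance can do (Proposition 5.2).

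**Theorem 4.1.** *Let $\varphi$ be a divergent gauge. The following hold almost surely.*

*(i) For a law in $\mathcal M_{\rm all}$, $\sum_h\widehat S_h\Rightarrow S$.*

*(ii) For a law in $\mathcal M(\varphi)$, $\widehat S_h\Rightarrow S(\cdot\cap\Omega_h)$ for every nonempty $h$, and $\widehat{\mathcal H}_{\max}=\mathcal H_{\max}$ for all large $n$.*

*(iii) Suppose that a label with $\mathbb E\varphi(M_\Lambda)<\infty$ also satisfies, for some unbounded gauge $\psi$ and all $j$,*
$$\limsup_{t\to\infty}\mathbb E_t\big[\psi(1/\omega_j)\,\mathbb I\{j\in\Lambda\}\big]<\infty.$$
*Put $b_n=(1/L_n+1/\psi(L_n))^{1/2}$. Then $\{h:\widehat S_h(\Omega)>b_n\}=\mathcal H$ for all large $n$.*

### 4.2. The estimable functionals

Say that $Q_m\to Q$ *facewise* if

- $Q_m\Rightarrow Q$,
- $\pi_h(Q_m)\to\pi_h(Q)$ for all $h$, and
- $\mathcal H_{\max}(Q_m)=\mathcal H_{\max}(Q)$ for all large $m$.

Let $\mathcal G\subset\mathcal Q$, and let $T$ map $\mathcal G$ into a metric space. We call $T$ *estimable on a class $\mathcal M$* if some sequence of estimators $\widehat T_n(\mathbf X_1,\dots,\mathbf X_n)$ converges in probability to $T(Q)$ under every law in $\mathcal M$ with $Q\in\mathcal G$.

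**Theorem 4.2.** *Let $\varphi$ be a gauge, and let $\mathcal G$ and $T$ be as above.*

*(i) If (4) holds, $T$ is estimable on $\mathcal M(\varphi)$ if and only if it is facewise continuous on $\mathcal G$. The same equivalence holds on $\mathcal M_{\rm C}$.*

*(ii) If (4) fails, $T$ is estimable on $\mathcal M(\varphi)=\mathcal M_{\rm all}$ if and only if it is weakly continuous on $\mathcal G$.*

*In each case, continuity yields a strongly consistent estimator based on ranks. Without continuity, no estimator is consistent, even if the margins are known to be standard Pareto.*

The negative half uses a diagonal argument of a kind familiar from the study of discernibility; see Dembo and Peres (1994), Devroye and Lugosi (2002) and, recently, Sutherland (2026).

**Corollary 4.3.** *Let $\mathcal M$ be $\mathcal M_{\rm C}$, or $\mathcal M(\varphi)$ with $\varphi$ divergent. Take $\mathcal G=\mathcal Q$ unless otherwise stated.*

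*(a) The weights $\pi_h$, the measures $Q(\cdot\cap\Omega_h)$ and the family $\mathcal H_{\max}$ are estimable on $\mathcal M$.*

*(b) A function of $\mathcal H$ is estimable on $\mathcal M$ if and only if it depends on $\mathcal H$ only through $\mathcal H_{\max}$. In particular, $\mathcal H$ is not estimable.*

*(c) The family $\mathcal H$ is estimable on $\mathcal M$ if $\mathcal G$ is restricted to measures without nested charged faces, or to measures whose positive weights exceed a fixed positive constant.*

*(d) No nonconstant function of $(\pi_h)_h$ is estimable on $\mathcal M_{\rm all}$.*

For $\varphi(z)=z^p$ with $p>0$, the weights are thus estimable on $\mathcal M(\varphi)$ if and only if $p\ge1$.

## 5. Examples

The examples and the negative results all come from one construction.

**Lemma 5.1.** *Let $Q\in\mathcal Q$ have coordinate means $1/\sigma$. Let $R$ be standard Pareto, and let $\mathbf V\in\Omega$ have a conditional law given $R=r$ that tends weakly to $Q$ as $r\to\infty$. Let $\mathbf U$ be uniform on $[0,1]^d$ and independent of $(R,\mathbf V)$. Then*
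$$\mathbf X=R\mathbf V+\mathbf U$$
*has a density and satisfies (2) with angular probability measure $Q$. Moreover $Z_j=g_j(X_j)$, where $g_j$ is finite, nondecreasing and $g_j(x)\sim\sigma x$ as $x\to\infty$.*

*If $\Lambda$ takes values in $\mathcal H$, and the law of $(\mathbf V,\Lambda)$ given $R=r$ tends to that of $(\boldsymbol\Theta,\operatorname{supp}\boldsymbol\Theta)$, then $\Lambda$ is a label.*

In particular, $Z_j/(1+RV_j)$ lies between two positive constants.

**Example 5.1.** Let $J$ be uniform on $\{1,\dots,d\}$ and independent of $(R,\mathbf U)$. Set $V_J=1$ and $V_j=\theta(R)$ for $j\ne J$, where $0\le\theta\le1$ and $\theta(r)\to0$. Then $\mathcal H$ consists of the singletons, and $\{J\}$ is a label. Whenever $\#I\ge2$, the minimum $\min_{j\in I}Z_j$ is of order $1+R\theta(R)$.

Take $\theta(r)=(\log er)^{-\beta}$ with $\beta>0$. For $\varphi=\mathrm{id}$, condition (C1) holds if and only if $\beta>1$. So for $\beta\le1$, Chautru's conclusion fails for every label. For $\beta>1$ it holds for $\{J\}$. Yet no label satisfies (5), since $M_\Lambda\ge\min(Z_1,Z_2)$ and this minimum has no finite moment of order $p>1$.

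**Example 5.2.** In the previous example take $\beta\le1$, and replace $\mathbf V$ by $(1,\dots,1)$ independently with probability $1/2$. The full set now belongs to $\mathcal H$, so (C1) is void. On $\{\rho\ge t\}$, every coordinate is at least $c\,t(\log et)^{-\beta}$ for some $c>0$. The same bound holds for $q_{\{1\}}(t,u)$, so (C2) fails for $\varphi=\mathrm{id}$.

The estimator of $S(\Omega_h)$ introduced by Goix et al. (2017) is
$$\widehat D_h=\frac nk\,\widehat{\mathbb P}\big(\rho\ge n/k,\ A_{\varepsilon n/k}=h\big).$$
Unlike $\widehat S_h(\Omega)$, it is not consistent on $\mathcal M(\mathrm{id})$ for any deterministic tuning of the usual kind.

**Proposition 5.2.** *Let $k=k_n\to\infty$ and $\varepsilon=\varepsilon_n\to0$ be deterministic positive sequences with $k_n/n\to0$. There is a law in $\mathcal M(\mathrm{id})$ for which $S(\Omega_{\{1,\dots,d\}})=0$, while $\mathbb P(\widehat D_{\{1,\dots,d\}}\ge1/5)\to1$ along a subsequence.*

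## 6. Discussion

The two hypotheses of Chautru's proposition have different roles. The existence of a label costs nothing. The tail bound is a real restriction, but it can be weakened to (C1) and (C2), and no further, without changing the conclusion. With the same weakening, the set of estimable functionals is unchanged too.

Corollary 4.3(b) shows that no procedure, including Algorithm 4 of Chautru (2015), recovers $\mathcal H$ consistently under the hypotheses of her proposition alone. The obstruction comes from nested faces, which do not occur in her three simulation scenarios. Corollary 4.3(c) and Theorem 4.1(iii) give assumptions that remove it. Proposition 3.3 does not conflict with Corollary 4.3(d), because its gauge depends on the unknown law.

We prove no rates of convergence and nothing about growing dimension. The tuning sequences of Section 4.1 were chosen to keep the proofs short, and we make no claim about their performance in finite samples.

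## Appendix

### A.1. Proofs of Lemma 3.1 and Theorem 3.1

The space $\Omega\times\mathcal P_d$ is compact. To prove weak convergence on it, it suffices to identify all subsequential limits.

**Lemma A.1.** *Let $(\mathbf V_n,B_n)$ be random elements of $\Omega\times\mathcal P_d$ with $\mathbf V_n\Rightarrow\boldsymbol\Theta$. Suppose that, for all $j$ and all $\delta>0$,*
$$\mathbb P(V_{n,j}>\delta,\ j\notin B_n)\to0,\qquad\liminf_n\mathbb P(j\notin B_n)\ge\mathbb P(\Theta_j=0).$$
*Then $(\mathbf V_n,B_n)\Rightarrow(\boldsymbol\Theta,\operatorname{supp}\boldsymbol\Theta)$.*

*Proof.* Let $(\boldsymbol\Theta,B)$ be a subsequential limit. By the first condition and the Portmanteau theorem, $\{j\notin B\}\subset\{\Theta_j=0\}$ almost surely. By the second condition, these two events have the same probability. □

*Proof of Lemma 3.1.* Assume (a), and let $K>1$. Suppose that $t\le\rho\le Kt$ and $\Lambda\ne A_{\varepsilon t}$. Then either some $j\in\Lambda$ has $\omega_j\le\varepsilon$, or some $j\notin\Lambda$ has $\omega_j\ge\varepsilon/K$. Both events are closed, and the second has limit probability zero. Hence
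$$\limsup_t\mathbb P_t(\Lambda\ne A_{\varepsilon t})\le\frac1K+\sum_j\mathbb P(0<\Theta_j\le\varepsilon),$$
which gives (b).

Assume (b), and let $(\boldsymbol\Theta,B)$ be a subsequential limit. On $\{\rho\ge t\}$ and for $\varepsilon\le\delta$, each of the events
$$\{\omega_j>\delta,\ j\notin\Lambda\},\qquad\{\omega_j<\varepsilon^2,\ j\in\Lambda,\ \rho\le t/\varepsilon\}$$
implies $\Lambda\ne A_{\varepsilon t}$. Also $\mathbb P_t(\rho>t/\varepsilon)\to\varepsilon$. Apply the Portmanteau theorem and let $\varepsilon\downarrow0$. This gives $\mathbb P(\Theta_j>\delta,j\notin B)=0$ and $\mathbb P(\Theta_j=0,j\in B)=0$, which proves (a).

If $\Lambda$ is a label, any subsequential limit $(\boldsymbol\Theta,B)$ has $B\in\mathcal H$. Whenever $\mathbb P(B=h)>0$, the law of $\boldsymbol\Theta$ given $B=h$ is $Q_h$, so $B=\operatorname{supp}\boldsymbol\Theta$. Conversely, (a) gives $\mathbb P_t(\Lambda=\varnothing)\to0$ and $\mathbb P_t(\boldsymbol\omega\in\cdot,\Lambda=h)\Rightarrow\pi_hQ_h$ for $h\in\mathcal H$. □

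*Proof of Theorem 3.1.* By the Portmanteau theorem, there are $t_1<t_2<\dots$ tending to infinity such that, for all $j$ and all $t\ge t_i$,
$$\mathbb P_t(\omega_j<1/i)\ge\mathbb P(\Theta_j=0)-1/i .$$
Put $\varepsilon_0(t)=1/i$ on $[t_i,t_{i+1})$ and $\varepsilon_0(t)=1$ for $t<t_1$. Let $\varepsilon(r)=\varepsilon_0(\sqrt r)$. If $\rho\le t^2$, then $\varepsilon(\rho)\ge\varepsilon_0(t)$. By (1),
$$\mathbb P_t(j\notin B)\ge\mathbb P_t(\omega_j<\varepsilon_0(t))-d/t,$$
and the lower limit of the right side is at least $\mathbb P(\Theta_j=0)$. Moreover $\mathbb P_t(\omega_j>\delta,j\notin B)=0$ as soon as $\varepsilon(t)\le\delta$.

By Lemma A.1, $B$ has property (a). In particular $\mathbb P_t(B\notin\mathcal H)\to0$. So $\Lambda$ has property (a) too, and it is a label. □

### A.2. Proof of Theorem 3.2

*Part (i).* Since $\varphi(Z_j)>\varphi(t)$ implies $\rho\ge t$, we have
$$\kappa^\varphi_{j,h}(t)=\frac{\mathbb E[(\varphi(Z_j)-\varphi(t))_+\mathbb I\{\Lambda=h\}]}{\mathbb P_t(\Lambda=h)}\tag{6}$$
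whenever the denominator is positive.

Let $j\in h\in\mathcal H$. Choose $\delta>0$ with $\mathbb P(\Theta_j>\delta,\boldsymbol\Theta\in\Omega_h)>0$. By (1),
$$t\,\mathbb P(Z_j>\delta t,\Lambda=h)\ge\mathbb P_t(\omega_j>\delta,\Lambda=h),$$
so property (a) gives $\liminf_s s\,\mathbb P(Z_j>s,\Lambda=h)>0$. Since $\int_1^\infty s^{-1}d\varphi(s)=\infty$, the numerator in (6) is infinite for every $t$.

Let $j\notin h$. Then $\kappa^\varphi_{j,h}(t)$ is finite if and only if $\mathbb E[\varphi(Z_j)\mathbb I\{\Lambda=h\}]<\infty$. This includes the case of a zero denominator, where $Z_j<t$ on $\{\Lambda=h\}$. When the expectation is finite, the numerator tends to $0$ by dominated convergence, and for $h\in\mathcal H$ the denominator tends to $\pi_h>0$. Finally, these expectations are finite for all pairs $j\notin h$ if and only if $\mathbb E\varphi(M_\Lambda)<\infty$.

*Part (ii), necessity.* Suppose that $\mathbb E\varphi(M_\Lambda)<\infty$. If $I$ is contained in no element of $\mathcal H$, then $I\not\subset\Lambda$. Hence $\min_{j\in I}Z_j\le M_\Lambda$, which proves (C1).

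Fix $h$ and $u$ as in (C2), and write $q=q_h(t,u)$. This is a measurable function of $t$, bounded by $dt/(1-u)$. Choose $K>1$ and $\eta>0$ with $\Pi_h-u-1/K>\eta$. We have
$$\mathbb P_t(\Lambda\subset h)\to\Pi_h,\qquad\mathbb P_t(\rho\ge Kt)\to1/K,\qquad\mathbb P_t(M_h<q)\le u.$$
So for large $t$, the event $\{\Lambda\subset h,\ \rho<Kt,\ M_h\ge q\}$ has $\mathbb P_t$-probability at least $\eta$. On this event $M_\Lambda\ge q$. By (1),
$$\eta\,\varphi(q_h(t,u))/t\le\mathbb E\big[\varphi(M_\Lambda)\,\mathbb I\{t\le\rho<Kt\}\big].$$
The integral of the right side against $dt/t$ is at most $(\log K)\,\mathbb E\varphi(M_\Lambda)$. This proves (C2).

*Part (ii), sufficiency.* Let $\Lambda_0$ be the label of Theorem 3.1. We modify it on a set of vanishing $\mathbb P_t$-probability.

*Step 1: maximal faces.* Let $\Gamma$ minimize $M_h$ over $h\in\mathcal H_{\max}$, with ties broken by a fixed order. If $M_\Gamma>0$, the set $I=\{j:Z_j\ge M_\Gamma\}$ meets the complement of every maximal face. It is therefore contained in no element of $\mathcal H$, and $M_\Gamma\le\min_{j\in I}Z_j$. By (C1), $\mathbb E\varphi(M_\Gamma)<\infty$.

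Let $h$ and $g$ be distinct maximal faces. On $\{\operatorname{supp}\boldsymbol\Theta=h\}$ we have $\max_{j\notin h}\Theta_j=0<\max_{j\notin g}\Theta_j$. Property (a), applied to the closed event $\{\Lambda_0=h,\ M_g/\rho\le M_h/\rho\}$, gives
$$\mathbb P_t(\Lambda_0=h,\ \Gamma\ne h)\to0\qquad(h\in\mathcal H_{\max}).\tag{7}$$

*Step 2: a quantile bound.* Let $h\in\mathcal H\setminus\mathcal H_{\max}$ and $0<u<\Pi_h$, and write $q=q_h(t,u)$. For every $\delta>0$, (3) gives $\mathbb P_t(\Lambda_0\subset h,M_h>\delta t)\to0$. Hence $\liminf_t\mathbb P_t(M_h\le\delta t)\ge\Pi_h>u$, and so $q=o(t)$.

For any $\varepsilon>0$ and large $t$, the event $\{M_h\le q,\ \Lambda_0\not\subset h\}$ thus implies $\Lambda_0\ne A_{\varepsilon t}$. By property (b), its $\mathbb P_t$-probability tends to $0$. Since $\mathbb P_t(M_h\le q)\ge u$, we obtain
$$\limsup_t\mathbb P_t(\Lambda_0=h,\ M_h>q_h(t,u))\le\limsup_t\mathbb P_t(\Lambda_0\subset h,\ M_h>q)\le\Pi_h-u.\tag{8}$$

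*Step 3: nonmaximal faces.* Keep $h$ fixed, and take $u_i\uparrow\Pi_h$ with $0<u_i<\Pi_h$. The measure $2^mt^{-2}dt$ is a probability on $[2^{m-1},2^m]$. So there is a point $t_{i,m}$ of this interval such that $q_{i,m}=q_h(t_{i,m},u_i)$ satisfies
$$2^{-m}\varphi(q_{i,m})\le\int_{2^{m-1}}^{2^m}\varphi(q_h(t,u_i))\,t^{-2}dt .$$
By (C2), the left side is summable in $m$ for each $i$.

Let $D_m=\{2^m\le\rho<2^{m+1}\}$. This event is contained in $\{\rho\ge t_{i,m}\}$, which has probability at most $2d\,2^{-m}$. By (8), we can choose $m_1<m_2<\dots$ such that
$$\sum_{m\ge m_i}2^{-m}\varphi(q_{i,m})\le2^{-i}$$
and, for all $m\ge m_i$,
$$2^m\,\mathbb P(D_m,\ \Lambda_0=h,\ M_h>q_{i,m})\le3d(\Pi_h-u_i).$$
Define
$$E_h=\bigcup_i\ \bigcup_{m_i\le m<m_{i+1}}D_m\cap\{\Lambda_0=h,\ M_h\le q_{i,m}\}.$$
The first inequality and (1) give $\mathbb E[\varphi(M_h)\mathbb I_{E_h}]\le d$. The second gives $\mathbb P(D_m\cap\{\Lambda_0=h\}\setminus E_h)=o(2^{-m})$. Summing over $m$ and using (1), we get
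$$\mathbb P_t(\{\Lambda_0=h\}\setminus E_h)\to0.\tag{9}$$

*Step 4: conclusion.* The events $E_h$ are disjoint. Put $\Lambda=h$ on $E_h$ for each nonmaximal $h\in\mathcal H$, and $\Lambda=\Gamma$ elsewhere. Then $\Lambda$ is a function of $\mathbf Z$ with values in $\mathcal H$, and $\mathbb E\varphi(M_\Lambda)<\infty$. By (7) and (9), $\mathbb P_t(\Lambda\ne\Lambda_0)\to0$. So $\Lambda$ is a label, and it is $\varphi$-separating by part (i). □

### A.3. Proof of Proposition 3.3

By (3), $\mathbb E\min(M_\Lambda,a)=o(\log a)$ as $a\to\infty$. Choose $a_i$ with $\log a_i\ge2^i$ and $\mathbb E\min(M_\Lambda,a_i)\le2^{-i}\log a_i$. Put
$$\varphi(z)=\sum_{i\ge1}\frac{\min(z,a_i)}{\log a_i}.$$
This is a concave gauge with $\mathbb E\varphi(M_\Lambda)\le1$. It is divergent because $\mathbb E\min(Z_j,a)=1+\log a$. Theorem 3.2(i) concludes the proof. □

### A.4. Proof of Theorem 4.1

Let $\delta_n=(\log n/n)^{1/2}$. We first check that, almost surely,
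$$\sup_{\mathbf x\in[0,\infty]^d}\big|\widehat{\mathbb P}(\mathbf Z\le\mathbf x)-\mathbb P(\mathbf Z\le\mathbf x)\big|=O(\delta_n).\tag{10}$$
The vectors $(1/Z_{i,j})_j$ have uniform margins, so their survival function is 1-Lipschitz in each coordinate. Apply Hoeffding's inequality on the grid $\{0,1/n,\dots,1\}^d$, then the Borel–Cantelli lemma and monotonicity. This shows that their empirical survival function has uniform error $O(\delta_n)$, and likewise for the margins. In particular $\max_{i,j}|1/\widehat Z_{i,j}-1/Z_{i,j}|=O(\delta_n)$. The Lipschitz property now gives (10).

We work on the event where (10) holds. By inclusion–exclusion, the same bound applies to products of intervals open on the left and closed on the right.

*Part (i).* Take any sequence $t_n\in[L_n,\tau_n^2]$. Since $t_n\to\infty$ and $t_n\delta_n\to0$, for every $\mathbf x\in(0,\infty)^d$ we have
$$t_n\widehat{\mathbb P}(\mathbf Z/t_n\notin[\mathbf 0,\mathbf x])\to\mu([\mathbf 0,\mathbf x]^c).$$
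Convergence on these sets implies vague convergence (Resnick, 2007, Section 6.1). Hence $t_n\widehat{\mathbb P}(\rho>t_n,\boldsymbol\omega\in\cdot)\Rightarrow S$. As the sequence was arbitrary, the integral of any continuous function converges uniformly over $t\in[L_n,\tau_n^2]$. Averaging over $t=L_ns$ proves (i).

*Part (ii).* Write $L=L_n$, and take a label with $C=\mathbb E\varphi(M_\Lambda)<\infty$. The basic estimate is
$$\langle s\,\mathbb P(M_\Lambda>s)\rangle_n=\frac1{W_n}\int_1^{\tau_n}\mathbb P(M_\Lambda>s)\,d\varphi(s)\le\frac C{W_n}\le\frac C{L^2}.\tag{11}$$

The event $\{\rho>Ls,A_s=h\}$ is a difference of two rectangles. Replacing $\widehat{\mathbb P}$ by $\mathbb P$ in $\widehat S_h(\Omega)$ or in $\widehat\chi_I$ therefore causes an error $O(\tau_n^2\delta_n)=o(1/L)$.

If $\rho>Ls$ and $A_s\ne\Lambda$, then either $M_\Lambda>s$, or some $j\in\Lambda$ has $\omega_j\le1/L$. With (1) and (11), this gives
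$$\big|\widehat S_h(\Omega)-\langle Ls\,\mathbb P(\rho>Ls,\Lambda=h)\rangle_n\big|\le\frac{C+o(1)}L+d\sum_j\sup_{t\ge L}\mathbb P_t(\omega_j\le1/L,\ j\in\Lambda).\tag{12}$$
By property (a), the upper limit of each supremum is at most $\mathbb P(0<\Theta_j\le\varepsilon)$, for every $\varepsilon>0$. So the right side tends to $0$. Also $t\,\mathbb P(\rho>t,\Lambda=h)\to\sigma\pi_h$. Thus $\widehat S_h(\Omega)\to\sigma\pi_h$.

Normalize $(\widehat S_h)_h$ into a probability measure on $\Omega\times\mathcal P_d$. Its first margin tends to $Q$ by (i), and its second tends to $(\pi_h)_h$. The measure $\widehat S_h$ is carried by the set where $\omega_j\le1/L$ for all $j\notin h$. Lemma A.1 gives $\widehat S_h\Rightarrow S(\cdot\cap\Omega_h)$.

If $I$ is contained in no charged face, then $I\subset A_s$ implies $M_\Lambda>s$. By (11), $\widehat\chi_I=o(1/L)$. If $I$ is contained in a charged face, then $\mathbb P(\min_{j\in I}\Theta_j>\delta)>0$ for some $\delta>0$, and so $\liminf_s s\,\mathbb P(I\subset A_s)>0$. Since $W_n\to\infty$, it follows that $\liminf_n\widehat\chi_I>0$. This identifies $\mathcal H_{\max}$ for large $n$.

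*Part (iii).* For nonempty $h\notin\mathcal H$, the average on the left of (12) vanishes. By Markov's inequality, the suprema on the right are $O(1/\psi(L))$. Hence $\widehat S_h(\Omega)=O(b_n^2)$. For $h\in\mathcal H$, $\widehat S_h(\Omega)$ has a positive limit. Since $b_n\to0$, the claim follows. □

### A.5. Proofs of Lemma 5.1 and Proposition 5.2

*Proof of Lemma 5.1.* Adding $\mathbf U$ gives $\mathbf X$ a density. Given $R\ge t$, we have $(R/t,\mathbf V)\Rightarrow(Y,\boldsymbol\Theta)$. Therefore
$$t\,\mathbb P(RV_j>t)\to\mathbb P(Y\Theta_j>1)=1/\sigma .$$
Since $U_j$ is bounded, $g_j=1/(1-F_j)$ is finite and $g_j(x)\sim\sigma x$. It follows that $\|\mathbf Z-\sigma R\mathbf V\|_\infty\le\eta(R)R$ for a deterministic function $\eta(r)\to0$. Also, $\mathbf Z$ is bounded where $R$ is bounded.

Thus $\rho/(\sigma R)\to1$ and $\boldsymbol\omega-\mathbf V\to\mathbf 0$ uniformly as $R\to\infty$. The symmetric difference of $\{\rho\ge t\}$ and $\{R\ge t/\sigma\}$ has probability $o(1/t)$. This proves (2) and, under the last hypothesis of the lemma, property (a). □

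*Proof of Proposition 5.2.* Put $t_n=n/k_n$ and $a_n=\max(\varepsilon_n,t_n^{-1/2})$. Restrict $n$ to a subsequence along which $a_n\le1$, $\sum a_n<\infty$, and the intervals $[2t_n,4t_n]$ are disjoint. In Example 5.1, take $\theta=a_n$ on $[2t_n,4t_n]$ and $\theta=0$ elsewhere. Then $\mathbb E[R\theta(R)]=(\log2)\sum a_n<\infty$, so the law belongs to $\mathcal M(\mathrm{id})$.

Here $\sigma=d\ge2$ and $a_nt_n\to\infty$. For large $n$, an observation with $R\in[2t_n,4t_n]$ therefore has $Z_J\ge2t_n$, and $Z_j\ge2a_nt_n$ for all $j$.

For $s\in\{2t_n,2a_nt_n\}$, the count $\#\{l\le n:Z_{l,j}\ge s\}$ is binomial with mean $n/s\ge k_n/2$. With probability tending to one it is less than $2n/s$, and then $Z_{i,j}\ge s$ implies $\widehat Z_{i,j}>s/2$. On this event, every observation with $R\in[2t_n,4t_n]$ is counted in $\widehat D_{\{1,\dots,d\}}$. The number of such observations is binomial with mean $k_n/4\to\infty$. □

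### A.6. Proof of Theorem 4.2

*Sufficiency.* In case (i), put $\Phi(Q)=(Q,(\pi_h)_h,\mathcal H_{\max})$. This takes values in a separable metric space, with a metric $\Delta$ that induces weak, Euclidean and discrete convergence on the three components. Theorem 4.1(ii) provides a rank statistic $\widehat\Phi_n\to\Phi(Q)$ almost surely; on $\mathcal M_{\rm C}$ we use $\varphi=\mathrm{id}$.

Take a sequence $(Q^i)$ in $\mathcal G$ whose image is dense in $\Phi(\mathcal G)$. Let $\widetilde Q_n$ be the first term that minimizes $\Delta(\widehat\Phi_n,\Phi(Q^i))$ to within $1/n$. Then
$$\Delta(\Phi(\widetilde Q_n),\Phi(Q))\le2\Delta(\widehat\Phi_n,\Phi(Q))+1/n\to0,$$
so $T(\widetilde Q_n)\to T(Q)$ almost surely. In case (ii), argue in the same way with $\Phi(Q)=Q$, using Theorem 4.1(i) for the identity gauge.

*Necessity.* To treat known margins, we need an elementary fact.

**Lemma A.2.** *If laws $\nu_k$ with densities converge in total variation to $\nu$, so do the laws of the corresponding standardized vectors.*

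*Proof.* It suffices to treat the copulas. Let $F_{k,j},f_{k,j}$ and $F_j,f_j$ be the marginal distribution functions and densities, and let $c$ be the copula density of $\nu$. Choose a continuous probability density $\tilde c$ on $[0,1]^d$ with $\|c-\tilde c\|_1<\eta$.

Let $\tilde\nu_k$ have density $\tilde c(F_{k,1},\dots,F_{k,d})\prod_jf_{k,j}$. Since $F_{k,j}\to F_j$ uniformly and $f_{k,j}\to f_j$ in $L^1$, this density converges in $L^1$ to $\tilde c(F_1,\dots,F_d)\prod_jf_j$. The limit is within $\eta$ of the density of $\nu$.

The map $\mathbf x\mapsto(F_{k,j}(x_j))_j$ sends $\tilde\nu_k$ to $\tilde c$ and $\nu_k$ to its copula, and it does not increase $L^1$ distances. So the upper limit of the $L^1$ distance between the copulas of $\nu_k$ and $\nu$ is at most $2\eta$. □

Suppose that $T$ is not continuous in the relevant sense. Then there are $Q_m\to Q$ in $\mathcal G$, in that sense, and $\eta>0$ such that $\operatorname{dist}(T(Q_m),T(Q))>2\eta$ for all $m$. In case (i), we may assume that $\mathcal H_{\max}(Q_m)=\mathcal H_{\max}(Q)$ for all $m$.

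Given $1=r_1<r_2<\dots$ tending to infinity, we define laws of $\mathbf X$ by Lemma 5.1.

- Under $\nu_\infty$, the law of $\mathbf V$ given $R\in[r_i,r_{i+1})$ is $Q_i$, for every $i$.
- Under $\nu_m$, the same holds for $i<m$, and $\mathbf V$ has law $Q_m$ given $R\ge r_m$.

Their angular probability measures are $Q$ and $Q_m$ respectively. The law $\nu_m$ depends only on $r_1,\dots,r_m$, and $d_{TV}(\nu_m,\nu_\infty)\le1/r_{m+1}$.

In case (ii), these laws belong to the model. For case (i), consider any one of them, with family of charged faces $\mathcal H'$. Set $\Lambda=\operatorname{supp}\mathbf V$ when this set belongs to $\mathcal H'$. Otherwise, let $\Lambda$ be the first maximal face, in a fixed order, that contains it. Such a face exists because all the measures have the same maximal faces.

For $\nu_m$, Lemma 5.1 shows directly that $\Lambda$ is a label. For $\nu_\infty$, let $\boldsymbol\Theta_i$ have law $Q_i$. Facewise convergence and Lemma A.1 give $(\boldsymbol\Theta_i,\operatorname{supp}\boldsymbol\Theta_i)\Rightarrow(\boldsymbol\Theta,\operatorname{supp}\boldsymbol\Theta)$, so Lemma 5.1 applies again. In both cases $j\notin\Lambda$ forces $X_j=U_j\le1$, so $M_\Lambda$ is bounded. All these laws therefore belong to $\mathcal M_{\rm C}$ and to every $\mathcal M(\varphi)$.

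Let $\nu_m^*$ and $\nu_\infty^*$ be the laws of the standardized vectors. They have densities and standard Pareto margins. They belong to the same classes as $\nu_m$ and $\nu_\infty$, with the same angular measures.

Assume that $\widehat T_n$ is consistent for the laws of the model with standard Pareto margins. We choose the radii inductively. Given $r_1,\dots,r_m$, pick $n_m\ge m$ such that, under $\nu_m^*$,
$$\mathbb P\big(\operatorname{dist}(\widehat T_{n_m},T(Q_m))<\eta\big)\ge3/4 .$$
By Lemma A.2, we can then pick $r_{m+1}>r_m+1$ so large that $d_{TV}(\nu_m^*,\nu_\infty^*)\le1/(4n_m)$, whatever the later radii are. The laws of the samples of size $n_m$ are then within $1/4$ in total variation. Under $\nu_\infty^*$, we obtain
$$\mathbb P\big(\operatorname{dist}(\widehat T_{n_m},T(Q))>\eta\big)\ge1/2\qquad\text{for all }m,$$
which contradicts consistency. □

### A.7. Proof of Corollary 4.3

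Part (a) follows from Theorem 4.1(ii). For part (c), on either restricted set facewise convergence forces $\mathcal H(Q_m)=\mathcal H(Q)$ for large $m$, so Theorem 4.2(i) applies.

In part (b), sufficiency follows from (a). For necessity, let $f(\mathcal H)$ be estimable and let $Q\in\mathcal Q$. Let $\mathcal K$ be the family of nonempty subsets of elements of $\mathcal H_{\max}(Q)$. It contains all singletons, because every coordinate has positive mean.

Put unit mass on the indicator vector of each set in $\mathcal K$, add mass at the vertices until the coordinate means are equal, and normalize. This gives $Q'\in\mathcal Q$ with $\mathcal H(Q')=\mathcal K$. The measures $(1-1/m)Q+Q'/m$ have charged faces $\mathcal K$ and converge facewise to $Q$. By Theorem 4.2(i), $f(\mathcal H(Q))=f(\mathcal K)$, which depends only on $\mathcal H_{\max}(Q)$. The point mass at $(1,\dots,1)$ and the measure of Example 5.2 have the same maximal face but different families $\mathcal H$. So $\mathcal H$ is not estimable.

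For part (d), let $Q\in\mathcal Q$, and let $Q_m$ be the law of $(1-1/m)\boldsymbol\Theta+(1/m)(1,\dots,1)$. Then $Q_m\in\mathcal Q$, $Q_m\Rightarrow Q$, and $Q_m$ is carried by $\Omega_{\{1,\dots,d\}}$. A weakly continuous function of the weights thus takes the same value at every $Q$. Theorem 4.2(ii) concludes the proof. □
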